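# Identifying Representative Trends in Time Series Exactly, Without Sketches

Claude

*Autonomous unpublished manuscript*

## Abstract

Indyk, Koudas and Muthukrishnan defined two representative trends of a time series, the relaxed period and the average trend. They approximated both using sketches, because their exact algorithms took quadratic and cubic time. We ask how much time the exact problems really need.

For the sum of squares distance and a series of $n$ integers of $O(\log n)$ bits, we give deterministic exact algorithms that treat all window lengths together. The relaxed period takes $\tilde O(n^{5/4})$ time using only polynomial arithmetic, and $\tilde O(n)$ time if the lengths are at most $\sqrt n$. A recent theorem on sparse convolutions lowers the exponent $5/4$ by a small unspecified constant. The average trend takes $O(n^{1+\omega/5+\epsilon})$ time, where $\omega\le 9/4$ is the exponent of matrix multiplication.

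Finally, we show that matrix multiplication is inherent in exact average trends, even for lengths at most $\sqrt n$. Arithmetic circuits of almost linear size for the costs of all windows would imply $\omega=2$. An almost linear algorithm that only finds the best window would detect a triangle in a batch of $K^4$ graphs on $K$ vertices in almost linear time.

## 1 Introduction

A long time series, such as the load on a network link, often repeats at a time scale that is not known in advance. One way to find the scale is to try every length $T$, cut the series into consecutive windows of that length, and compare the windows. Indyk, Koudas and Muthukrishnan [12] formalized two such searches. The *relaxed period* is the length whose first window is closest to the remaining windows. The *average trend* is the window, of any permitted length, that is closest to the other windows of its length.

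They gave exact algorithms with running times $O(n^2)$ and $O(n^3)$, and then replaced the windows by random sketches, at the price of an approximation factor $2+\epsilon$. Such a factor cannot separate candidates of similar cost, as happens when noise contributes most of every cost. It is therefore natural to ask whether the sketches were necessary. To our knowledge, the exact complexity of the two problems has not been studied since.

The table summarizes our answer for the sum of squares distance. Its middle column shows what follows from a recent data structure for distances between arbitrary substrings (see Section 8).

| | Exact, in [12] | Using [3] | This paper |
|---|---|---|---|
| Relaxed period | $O(n^2)$ | $\tilde O(n^{3/2})$ | $\tilde O(n^{5/4})$, and $O(n^{5/4-\epsilon_0})$ using [10] |
| Average trend | $O(n^3)$ | $\tilde O(n^{5/3})$ | $O(n^{1+\omega/5+\epsilon})\le O(n^{1.45+\epsilon})$ |

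The gain comes from the fact that windows begin at products $jT$. Taking logarithms turns a sum over these positions into a convolution, but rounding the logarithms misaligns the windows. We repair the alignment exactly by computing modulo many small cyclotomic polynomials.

We also show that the two trends behave differently. For lengths up to $\sqrt n$, all relaxed period costs can be computed in nearly linear time. Arithmetic circuits cannot do the same for all average trend costs unless $\omega=2$.

Section 2 gives an example and Section 3 the definitions. Section 4 collects three basic algorithms, and Section 5 presents our main algorithms. Section 6 proves the hardness results. Section 7 contains extensions, Section 8 discusses related work, and Section 9 concludes.

## 2 An Example

Let $V=(1,3,1,2,2,3,1,3,5)$ and $T=2$. The windows are $(1,3),(1,2),(2,3),(1,3)$, and the final $5$ is dropped. Their sum $(5,11)$ is the *fold* of $V$ at length $2$. Their squared norms add up to $38$.

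The total squared distance from the first window to all four is $4\cdot10+38-2\langle(1,3),(5,11)\rangle=2$. Thus one fold determines all costs for one length. The difficulty is that the folds for all lengths have quadratic total size.

## 3 Definitions

Let $V[0],\dots,V[n-1]$ be integers of absolute value $n^{O(1)}$, and let $V[x]=0$ for other $x$. For a length $T\le n$, put $q_T=\lfloor n/T\rfloor$. The windows are $v_i=(V[iT],\dots,V[iT+T-1])$ for $0\le i<q_T$, and the *cost* of window $i$ is
$$C^i(T)=\sum_{j<q_T}\|v_i-v_j\|^2 .$$

**Definition 1** ([12]). *In a range $l\le T\le u$, the relaxed period minimizes $C^0(T)$ over $T$. The average trend minimizes $C^i(T)$ over $i$ and $T$.*

**Definition 2.** *The fold at length $T$ is $F_T=\sum_{j<q_T}v_j$. The score of window $i$ is $I^i(T)=\langle v_i,F_T\rangle$.*

Expanding the squares gives
$$C^i(T)=q_T\|v_i\|^2+\sum_{j<q_T}\|v_j\|^2-2I^i(T).\tag{1}$$
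There are $O(n\log n)$ windows in all, and their norms come from prefix sums. So it suffices to compute scores.

We use a word RAM with $\Theta(\log n)$-bit words, and $\tilde O$ hides powers of $\log n$. Polynomial multiplication and division by monic polynomials take nearly linear time over any commutative ring [2, 5].

The exponent $\omega$ is the same over $\mathbb Q$ and $\mathbb C$ [4], and $\omega\le9/4$ [13, 14]. For a given $\epsilon>0$, we fix a bilinear matrix multiplication scheme over $\mathbb Q$ of exponent at most $\omega+\epsilon$. Sections 4 and 5 apply only ring operations to the data. We perform them modulo a power of a fixed prime that divides no denominator of the scheme. A modulus $n^{O(1)}$ suffices to recover the scores.

## 4 Basic Exact Algorithms

The first algorithm handles short windows.

**Lemma 4.1.** *All folds $F_T$ with $T\le u$ can be computed in time $\tilde O(n+u^2)$.*

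**Proof.** Reduce $\sum_xV[x]z^x$ modulo all the polynomials $z^T-1$ with a remainder tree [2]. Their total degree is $O(u^2)$. Subtract the incomplete last window from each remainder. ∎

The second is the grid used in [3]. Define
$$W(x,d)=\sum_{0\le y<x}V[y]V[y+d].$$

**Lemma 4.2.** *For $L\le X\le 2n$, the values $W(x,d)$ for all $d$ and all multiples $x\le X$ of $L$ can be tabulated in time $\tilde O(nX/L)$.*

**Proof.** One convolution of a block of length $L$ with $V$ gives $W(x+L,d)-W(x,d)$ for all $d$. ∎

The third handles long windows.

**Lemma 4.3.** *For fixed $0\le i<j$, the products $\langle v_i,v_j\rangle$ for all $T$ with $j<q_T$ can be computed in time $\tilde O(n)$.*

**Proof.** Put $d=j-i$. The product is $W((i+1)T,dT)-W(iT,dT)$. So it suffices, for a fixed $1\le h\le j$, to compute
$$W(hT,dT)=\sum_{0\le t<T}\ \sum_{ht\le y<h(t+1)}V[y]V[y+dT]\qquad(T\le n/j).$$
For every pair $t<T$, exactly one dyadic interval has $t$ in its left half and $T$ in its right half. If this interval has length $\lambda$, then $y$ and $y+dT$ each range over $O(j\lambda)$ consecutive positions. One convolution of that length handles all its pairs. Only $\lambda\le2n/j$ occurs, and there are $O(n/(j\lambda))$ intervals of each length. ∎

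For lengths $T\ge M$, Lemma 4.3 gives all scores $I^0(T)$ in time $\tilde O(n^2/M)$, and all scores $I^i(T)$ in time $\tilde O(n^3/M^2)$. With Lemma 4.1, this already finds the relaxed period in time $\tilde O(n^{4/3})$.

## 5 Folding Approach

We treat the lengths $M\le T<2M$ together. The approach has three steps.

1. We compute only the two ends of each fold.
2. We obtain the middle part of each score from the grid. Together with the ends, this gives relaxed periods.
3. We multiply the folds, or their ends, with many windows at once. This gives average trends.

### 5.1 Computing the Ends of Folds

Computing $L$ entries of each fold directly takes time $\Theta(nL)$. Our main tool replaces $L$ by $\sqrt L$, apart from the size of the output.

**Theorem 5.1.** *Let $\sqrt n\le M\le n$ and $1\le L\le M$. The first $L$ and last $L$ entries of all folds $F_T$ with $M\le T<2M$ can be computed in time $\tilde O(n\sqrt L+ML)$.*

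**Proof.** Put $Q=\lfloor n/M\rfloor+1$, so that $Q\le M+1$. Define
$$G_T[s]=\sum_{j=1}^{Q}V[jT+s]\qquad(|s|\le L).$$
For $0\le s<L$, we have $F_T[s]=V[s]+G_T[s]-V[q_TT+s]$. For $-L\le s<0$, we have $F_T[T+s]=G_T[s]-V[(q_T+1)T+s]$. So it suffices to compute $G_T$. All products $jT$ that occur are at most $4n$.

*Rounding logarithms.* Choose integers $\mu(t)\ge0$ and $x_m$ with
$$|\mu(t)-(n/L)\ln t|\le1,\qquad |x_m-e^{mL/n}|\le1 .$$
These need only $O(\log n)$ bits of precision. If $m=\mu(j)+\mu(T)$, then $m=O((n/L)\log n)$ and
$$|jT-x_m|\le4n(e^{2L/n}-1)+1\le27L .$$
Define the Laurent polynomials
$$A_m(z)=\sum_{|x-x_m|\le28L}V[x]z^x,\qquad E_T(z)=\sum_{j=1}^{Q}z^{-jT}A_{\mu(j)+\mu(T)}(z).$$
The piece $A_{\mu(j)+\mu(T)}$ covers all positions within $L$ of $jT$. Hence the coefficient of $z^s$ in $E_T$ is exactly $G_T[s]$ for $|s|\le L$. Moreover, all exponents of $E_T$ lie in $[-55L,55L]$.

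*Computing residues.* The sum defining $E_T$ would be a convolution but for the factor $z^{-jT}$. Modulo $z^p-1$, this factor depends on $T$ only through $\rho=T\bmod p$. Thus
$$E_T\equiv\sum_k B^\rho_k\,A_{k+\mu(T)}\pmod{z^p-1},\qquad B^\rho_k=\sum_{j\le Q:\ \mu(j)=k}z^{-j\rho}.$$
For fixed $\rho$, this is a correlation of two sequences of length $\tilde O(n/L)$ over $\mathbb Z[z]/(z^p-1)$. Forming and correlating them takes time $\tilde O(Q+pn/L)$, and serves all $T\equiv\rho$.

For $p=O(L)$, reducing all the $A_m$ takes time $\tilde O(n)$. So we obtain all residues $E_T\bmod(z^p-1)$ in time
$$\tilde O(n+p^2n/L+pM).$$
Let $p$ run through the primes, stopping as soon as $\sum(p-1)>110L$. By Chebyshev's estimate, the largest is $\tilde O(\sqrt L)$. Hence $\sum p=O(L)$ and $\sum p^2=\tilde O(L^{3/2})$. The total time is $\tilde O(n\sqrt L+ML)$.

*Reconstructing.* Let $\Phi_p=1+z+\dots+z^{p-1}$, and let $\Pi$ be the product of these over our primes. If $p'\ne p$ and $ep'\equiv1\pmod p$ with $1\le e<p$, then
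$$\Phi_{p'}(z)\sum_{k<e}z^{kp'}=\sum_{k<ep'}z^k\equiv1\pmod{\Phi_p}.$$
So the $\Phi_p$ are pairwise comaximal over $\mathbb Z$. Multiplying these explicit inverses gives the inverse $u_p$ of $\Pi/\Phi_p$ modulo $\Phi_p$. Over all $p$, this takes time $\tilde O(L^{3/2})$ and is done once.

The polynomial $f=z^{55L}E_T$ has degree less than $\deg\Pi$. By the Chinese remainder theorem,
$$f=\sum_p\,(fu_p\bmod\Phi_p)\,\Pi/\Phi_p .$$
A binary tree evaluates this sum in time $\tilde O(L)$ for each $T$. ∎

### 5.2 Using Folds to Compute Relaxed Periods

**Theorem 5.2.** *The costs $C^0(T)$ for all $T\le u$, and hence the relaxed period, can be computed deterministically in time*
$$\tilde O\big(\min\{n+u^2,\ nu^{1/3},\ n^{5/4}\}\big).$$

**Proof.** Lemma 4.1 gives the first bound, and handles $T\le\sqrt n$ in time $\tilde O(n)$. Lemma 4.3 handles $T\ge n^{3/4}$ in time $\tilde O(n^{5/4})$.

Cover the remaining lengths by $O(\log n)$ ranges $[M,2M)$ with $\sqrt n\le M\le n^{3/4}$. In each range take $L=\lceil M^{2/3}\rceil$. With $c=L\lfloor T/L\rfloor$, we have
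$$I^0(T)=\sum_{j<q_T}W(c,jT)+\sum_{c\le r<T}V[r]F_T[r].$$
The first sums need the grid up to $2M$ and $O(n)$ lookups in total. The second sums need only the last $L$ entries of each fold. By Lemma 4.2 and Theorem 5.1, the time is
$$\tilde O(nM/L+n\sqrt L+ML)=\tilde O(nM^{1/3}+M^{5/3}).$$
Since $M\le n^{3/4}$, this is $\tilde O(nM^{1/3})$, which is at most $\tilde O(n^{5/4})$. ∎

### 5.3 Computing Many Scores at Once

If $i=i_0+\iota$ and $T=T_0+\tau$, then
$$iT=iT_0+i_0\tau+\iota\tau.$$
The first term depends only on the window number and the second only on the length. The third is small, and the next lemma absorbs it.

**Lemma 5.1.** *Let $a_0,\dots,a_{K-1}$ and $f_0,\dots,f_{K-1}$ be sequences, with all $f_\tau$ supported in one interval of length $\Lambda\ge K^3$. The $K^2$ sums $\sum_xa_\iota[x+\iota\tau]f_\tau[x]$ can be computed in time $\tilde O(\Lambda K^{\omega+\epsilon-1})$.*

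**Proof.** Cut the interval into pieces $[y_g,y_g+K^2)$. Form the matrices
$$\mathbf A[\iota,g]=\sum_{0\le s<2K^2}a_\iota[y_g+s]z^s,\qquad \mathbf B[g,\tau]=\sum_{0\le s<K^2}f_\tau[y_g+s]z^{-s}.$$
Since $\iota\tau<K^2$, the required sum is the coefficient of $z^{\iota\tau}$ in $(\mathbf{AB})[\iota,\tau]$. The product splits into $O(\Lambda/K^3)$ products of $K\times K$ matrices. Each operation on their entries costs $\tilde O(K^2)$. ∎

### 5.4 Using Folds to Compute Average Trends

**Theorem 5.3.** *For every $\epsilon>0$, all costs $C^i(T)$, and hence the average trend in any range, can be computed deterministically in time $O(n^{1+\omega/5+\epsilon})$.*

**Proof.** Put $L=\lceil n^{3/5}\rceil$, and consider one range $[M,2M)$. In the first two cases below, we split it into groups of lengths $T=T_0+\tau$ with $0\le\tau<K$, padding the last group with zero folds.

*Case 1: $M<4L$.* Compute the folds by Lemma 4.1, in time $\tilde O(n^{6/5})$. Take $K=\lfloor M^{1/3}\rfloor$. Fix a group and a multiple $y<n$ of $KT_0$. Put $i_T=\lceil y/T\rceil$ and $e_T=i_TT-y$. Apply Lemma 5.1 with $\Lambda=4M$ to
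$$a_\iota[x]=V[y+\iota T_0+x],\qquad f_\tau[x]=F_T[x-e_T],$$
where folds are extended by zeros. The resulting sum is $\sum_rV[(i_T+\iota)T+r]F_T[r]$. We thus obtain the score of every window that starts in $[y,y+KT_0)$.

There are $O(n/K^2)$ such calls. They take total time $\tilde O(nM^{(\omega+\epsilon)/3})$, which is $\tilde O(n^{1+(\omega+\epsilon)/5})$.

*Case 2: $4L\le M\le n^{4/5}$.* Take $K=\lfloor n^{1/5}\rfloor$. Compute the full grid of spacing $L$, and $2L$ entries at both ends of every fold. This takes time $\tilde O(n^2/L+n\sqrt L+ML)=\tilde O(n^{7/5})$.

Fix a group and put $c_i=L\lfloor iT_0/L\rfloor$. For $i\le n/M$ we have $i\tau\le L$, so $c_i\le iT<c_i+2L$. Also $c_i+2L\le c_{i+1}$. Window $i$ therefore splits into a head, a middle and a tail:
$$[iT,\,c_i+2L),\qquad[c_i+2L,\,c_{i+1}),\qquad[c_{i+1},\,(i+1)T).$$
The middle contributes
$$\sum_{j<q_T}\big(W(c_{i+1},(j-i)T)-W(c_i+2L,(j-i)T)\big)$$
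to the score. Over all windows and groups, this takes $O(n^2/M)=O(n^{7/5})$ lookups.

For the heads and tails, fix a multiple $i_0\le n/M$ of $K$ and write $i=i_0+\iota$. Let $a_\iota[x]=V[iT_0+x]$ if $c_i\le iT_0+x<c_i+2L$, and let it be zero otherwise. We call Lemma 5.1 twice, with $\Lambda=5L$.

- Setting $f_\tau[i_0\tau+r]=F_T[r]$ for $0\le r<2L$, and zero elsewhere, gives the contribution of the head of window $i$.
- Setting $f_\tau[i_0\tau+r]=F_T[T+r]$ for $-2L\le r<0$, and zero elsewhere, gives the contribution of the tail of window $i-1$.

In both calls, the index $r$ meets position $iT_0+i_0\tau+r+\iota\tau=iT+r$ of $V$, as required. Since $K\le n/M$, there are $O(n/K^2)$ calls. They take time $\tilde O(nLK^{\omega+\epsilon-3})=\tilde O(n^{1+(\omega+\epsilon)/5})$.

*Case 3: $M>n^{4/5}$.* Lemma 4.3 takes time $\tilde O(n^3/M^2)=\tilde O(n^{7/5})$.

Finally, $7/5\le1+\omega/5$ because $\omega\ge2$. ∎

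## 6 Hardness of Average Trends

Identity (1) also applies to sketches. With the sketches of [12], it approximates all costs within a constant factor in time $\tilde O(n)$. We now show what an equally fast exact algorithm would imply.

### 6.1 Embedding Matrix Products

**Lemma 6.1.** *Let $K$ be large and $P=K^3$. There are an integer $k=\Theta(K/\log K)$, a set $\mathcal T$ of at most $P/12$ primes in $(P,2P)$, and an index set $\Delta$ of size $K^{4-o(1)}$ with the following properties.*

1. *From complex $k\times k$ matrices $X_d,Y_d$ $(d\in\Delta)$, one can form a vector $a$ of length $P^2$, linear in the $X_d$, and vectors $f_T$ $(T\in\mathcal T)$ of length $T$ and sum zero, linear in the $Y_d$.*
2. *Each entry of each $X_dY_d$ has its own fixed pair $(i,T)$, with $T\in\mathcal T$, $i\ge1$ and $(i+1)T\le P^2$. The sum $\sum_ra[iT+r]f_T[r]$ equals that entry times a fixed root of unity.*
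3. *For bounded entries, all of this can be computed to $O(\log K)$ bits in time $\tilde O(K^6)$.*

**Proof.** Put $N=K^2$ and $R=12P$. The interval $(P,2P)$ contains at least $cP/\log K$ primes, for a constant $c>0$. Let $k=\lfloor cK/(2\log K)\rfloor$, which is at most $K/12$ for large $K$.

Cut $(P,2P]$ into $K$ intervals of length $K^2$, and cut each into residue classes modulo $K$. Within these $N$ cells, form disjoint groups of $k$ primes. Fewer than $kN$ primes are left over, so at least $N$ groups are formed. Keep $N-1$ groups, indexed by $1\le\beta<N$, and let $\mathcal T$ be their union. Let $T_\beta$ be the least prime in group $\beta$.

By Behrend's construction [1], there is a set $S\subseteq[1,N/3)$ of size $N^{1-o(1)}$ with no three-term progression. Let
$$\Delta=\{(\alpha,\alpha+\delta,\alpha+2\delta):1\le\alpha\le N/3,\ \delta\in S\}.$$
We use the following property:

$(*)$ If $(\alpha,\beta,\gamma')$, $(\alpha,\beta',\gamma)$ and $(\alpha',\beta,\gamma)$ lie in $\Delta$, then they are the same triple.

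Indeed, their three differences satisfy $(\beta-\alpha)+(\gamma-\beta)=2\cdot(\gamma-\alpha)/2$, so they are equal.

For $0\le\iota<k$, *row* $\rho=\alpha k+\iota$ is the interval $[\rho R,(\rho+1)R)$. All rows lie in $[0,P^2)$. To this row and a prime $T$ in group $\beta$, assign the window
$$i=\lceil\alpha kR/T\rceil+\lceil\iota R/T_\beta\rceil .$$
It satisfies
$$\rho R\le iT\le\rho R+2T+\iota R(T-T_\beta)/T_\beta\le\rho R+5P,$$
so the window lies inside its row. Since $T\equiv T_\beta\pmod K$, we also have
$$iT\equiv g(\alpha,T)+h(\iota,\beta)\pmod K,$$
where $g(\alpha,T)=\lceil\alpha kR/T\rceil T$ and $h(\iota,\beta)=\lceil\iota R/T_\beta\rceil T_\beta$.

Let $\zeta=\exp(2\pi\sqrt{-1}/P)$ and $\eta=\zeta^N$, so that $\eta^K=1$. The roots $\zeta^\gamma\eta^s$, for $1\le\gamma<N$ and $0\le s<k$, are distinct and differ from $1$. For $d=(\alpha,\beta,\gamma)$, index the columns of $Y_d$ by the primes of group $\beta$. Define
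$$a[x]=\sum_{d=(\alpha,\beta,\gamma)}\ \sum_{s<k}X_d[\iota,s]\,\eta^{-sh(\iota,\beta)}(\zeta^\gamma\eta^s)^x\qquad(x\text{ in row }\alpha k+\iota),$$
$$f_T[r]=\frac1P\sum_{d=(\alpha,\beta,\gamma)}\ \sum_{s<k}Y_d[s,T]\,\eta^{-sg(\alpha,T)}(\zeta^\gamma\eta^s)^{-r}\qquad(0\le r<P).$$
The first sum is over the triples with the given $\alpha$. The second is over the triples whose group $\beta$ contains $T$. All other entries are zero. Each $f_T$ has sum zero, and each row of $a$ and each $f_T$ comes from one Fourier transform of length $P$.

Fix $d=(\alpha,\beta,\gamma)\in\Delta$, an index $\iota$, and $T$ in group $\beta$. In $\sum_ra[iT+r]f_T[r]$, orthogonality keeps only pairs of terms with the same root of unity. By $(*)$, both terms then come from $d$. Their powers of $\eta$ cancel by the congruence for $iT$. What remains is $\zeta^{\gamma iT}(X_dY_d)[\iota,T]$. ∎

### 6.2 Computing All Costs

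**Theorem 6.1.** *Suppose that, for all $n$, the polynomials $C^i(T)$ with $T\le\sqrt n$ are computed by arithmetic circuits over $\mathbb C$ of size $O(n^\theta)$. Then $\omega\le6\theta-4$. In particular, circuits of size $n^{1+o(1)}$ imply $\omega=2$.*

**Proof.** Take $n=4P^2$, and place the vector $a$ of Lemma 6.1 in $[0,P^2)$.

The polynomials $z-1$ and $\Phi_T$, for $T\in\mathcal T$, are pairwise coprime and have total degree at most $2P^2$. The variable $z$ is invertible modulo their product, and every $f_T$ has sum zero. By the Chinese remainder theorem, there is a series $b$ supported in $[P^2,3P^2)$ whose fold is $f_T$ for every $T\in\mathcal T$. It depends linearly on the $f_T$.

For a window inside $[0,P^2)$, identity (1) shows that its cost in the series $a+b$, minus its costs in $a$ and in $b$, equals $-2\sum_ra[iT+r]f_T[r]$. So three copies of the circuit compute these bilinear forms.

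We use two standard facts [4]. A circuit of size $s$ for a bilinear map bounds its rank by $2s$ (Strassen). The rank of $t$ independent $k\times k$ matrix products is at least $tk^\omega$ (Schönhage). Linear substitutions do not increase rank, so
$$K^{4+\omega-o(1)}=|\Delta|\,k^\omega=O(K^{6\theta}).\qquad∎$$

### 6.3 Finding the Best Window

An algorithm might find the minimizer without computing all costs. The next theorem covers that possibility. The best bound we know for its triangle problem is $K^{4+\omega+o(1)}$, on an input of size $K^6$.

**Theorem 6.2.** *Suppose that the average trend of a series of $O(\log n)$-bit integers, in any range with $u\le\sqrt n$, can be found in time $O(n^\theta)$, where $\theta\ge1$. Then one can decide in time $K^{6\theta+o(1)}$ whether any of $K^4$ given graphs on $K$ vertices contains a triangle.*

**Proof.** Split each graph into $K^{o(1)}$ tripartite graphs with parts of size $k$, and process these $|\Delta|$ at a time. There are $K^{o(1)}$ batches. In a batch, we have 0/1 matrices $X_d,Y_d,Z_d$, and seek a nonzero entry of some $X_dY_d$ at which $Z_d$ is $1$. Apply Lemma 6.1, and *mark* the pairs $(i,T)$ at which $Z_d$ is $1$. We may assume that some pair is marked.

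*Channels.* We may work with four series $U_0,\dots,U_3$ of equal length and add their costs. To do so, set $V[4x+c]=U_c[x]+c\Lambda_0$, where $\Lambda_0$ is a sufficiently large power of $K$. At length $4T$, the added terms cancel and we get the sum of the four costs at length $T$. At lengths not divisible by $4$, adjacent windows differ by at least $\Lambda_0/2$ in each entry, so these lengths are never optimal. We use $P<T<2P$.

*Prescribing folds with small numbers.* Let $m=O(\log P)$ be large, and put $B=8mP^2$. Each channel has a *front* $[0,P^2)$ and a *rear* $[P^2,P^2+B)$, followed by zeros up to length $4(P^2+B)$.

Let $w$ be the distribution of $P^2$ plus the sum of $m$ independent uniform variables on $\{0,\dots,8P^2-1\}$. Its Fourier transform has modulus at most $4^{-m}$ at every frequency at distance at least $1/(4P^2)$ from the integers. Given a constant $\sigma$ and polynomially bounded vectors $g_T$ $(T\in\mathcal T)$ of sum zero, define the rear by
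$$b[x]=w(x)\Big(\sigma+\sum_{T'\in\mathcal T}T'g_{T'}[x\bmod T']\Big).$$
We claim that, for every $P<T<2P$, its fold is
$$\sigma/T+g_T[r]\tag{2}$$
up to an error $4^{-m}P^{O(1)}$, where $g_T=0$ for $T\notin\mathcal T$.

To see this, expand $g_{T'}$ and the indicator of $x\equiv r\pmod T$ in characters. The frequencies are $s/T$ for the constant term, and $s/T+s'/T'$ with $0<s'<T'$ for the others. As $T'$ is prime, the latter can be an integer only if $T=T'$. The integer frequencies give (2). All others have distance at least $1/(4P^2)$ from the integers.

The series $b$ can be computed to $O(\log P)$ bits in time $\tilde O(P^2)$. The weights $w$ come from $m$ rounds of sliding averages. For the periodic sum, round the $g_{T'}$ and expand $\sum T'g_{T'}(z)/(1-z^{T'})$, adding the fractions in a binary tree modulo a power of two.

*The first three channels.* Channels $0$ and $1$ have fronts $\operatorname{Re}a$ and $\operatorname{Im}a$. Their rears use $\sigma=0$, with $g_T=\operatorname{Re}f_T$ and $g_T=-\operatorname{Im}f_T$ respectively.

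Channel $2$ has a value $H$ at the position $iT$ of each marked pair, and zeros elsewhere in its front. Its rear uses $\sigma=1$ and $g_T=(1,0,\dots,0)-(1/T,\dots,1/T)$.

Let $\Gamma(i,T)$ be the inner product of window $i$ of the front with the fold of the rear, summed over these channels. Choose $H=K^{O(1)}$ so that channels $0$ and $1$ contribute at most $H/4$ in absolute value. By (2), up to a negligible error there are three cases.

- For a marked pair, $\Gamma$ is $H$ plus the real part of the sum in Lemma 6.1. This is at least $3H/4$.
- For an unmarked pair with $T\in\mathcal T$, we have $\Gamma\le H/4$. Position $iT$ carries no $H$, because a positive integer below $P^2$ has at most one prime factor above $P$.
- For $T\notin\mathcal T$, we have $\Gamma\le2|\mathcal T|H/T\le H/6$. A window contains at most two multiples of each prime in $\mathcal T$.

Multiply the fronts by $\Lambda$ and the rears by $\Lambda^2$, and round to integers. By (1), a window that avoids the rear has cost
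$$\text{constant}-2\Lambda^3\Gamma(i,T)\pm K^{O(1)}\Lambda^2 .$$
The constant is the total squared norm, which does not depend on $i$ or $T$. Take $\Lambda$ to be a sufficiently large power of $K$.

*The last channel.* Channel $3$ equals $\Lambda_1$ on the rear and zero elsewhere. In every coordinate of the windows, zeros are in the strict majority. So a window that avoids the rear costs exactly $B\Lambda_1^2$ in this channel, and any other window costs at least $(B+1)\Lambda_1^2$. Take $\Lambda_1$ to be a power of $K$ large enough to exclude the latter windows, and choose $\Lambda_0$ last.

The average trend is now a marked pair that maximizes $\Gamma$ within $1/10$. Run the construction four times, multiplying all $X_d$ by $\pm1$ and $\pm\sqrt{-1}$. If a triangle exists, then in one run some marked pair has $\Gamma\ge H+1/2$. The returned pair then corresponds to a nonzero entry, which we verify directly. Each series has length $n=O(K^6\log K)$, entries $n^{O(1)}$, and $u<8P\le\sqrt n$. ∎

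## 7 Extensions

Theorems 5.2 and 5.3 also hold for Hamming distance over an alphabet of constant size. Add the costs of the indicator series of the symbols, and divide by two.

The exponent $5/4$ can be lowered slightly. Fischer, Jin, Polak and Uznański [10, Theorem 4.1] prove the following. For every $\delta>0$ there is $\epsilon>0$ such that the form
$$\sum_{\ell\le m}\sum_{x,y}a_\ell[x]\,b_\ell[y]\,c[x+y]$$
can be evaluated in time $\tilde O((t+N)N^\delta+N^{1-\epsilon}m)$. Here the $a_\ell,b_\ell$ have length $N$ and $t$ listed entries in total, $c$ is dense, and the field has characteristic zero or larger than $N$. Their algorithm is algebraic. By the Baur–Strassen theorem [4], it therefore also gives $\sum_xa_\ell[x]c[x+y]$ at all listed positions $y$ of all $b_\ell$ within the same bound.

**Theorem 7.1.** *For some constant $\epsilon_0>0$, all costs $C^0(T)$ can be computed deterministically in time $O(n^{5/4-\epsilon_0})$.*

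**Proof.** Take $\delta=1/5$, assume $\epsilon\le1$, and work modulo a constant number of primes of size $\Theta(n)$ above $16n$. For lengths in $[M,2M)$, put $Q=\lceil n/M\rceil$. We need $\sum_{r<T}V[r]V[jT+r]$ for $1\le j<Q$.

Assign each pair $r<T$ to a dyadic interval $[y,y+\lambda)$ as in Lemma 4.3, so that $\lambda\le4M$. With $r=y+x$ and $T=y+s$, the second position is $(j+1)y+js+x$.

For fixed $\lambda$, put $D=Q\lambda$, and group the pairs $\ell=(j,y)$ by $g=\lfloor(j+1)y/D\rfloor$. Each group is an instance of the cited problem with $N=2D$. The vector $c$ is the segment of $V$ starting at $gD$. The vector $a_\ell$ holds $V[y+x]$ for $x<\lambda/2$. The listed positions of $b_\ell$ are $(j+1)y-gD+js$ for $\lambda/2\le s<\lambda$.

In total there are $O(n/D)$ groups, $O(n/\lambda)$ pairs $\ell$, and $O(n)$ listed entries. The time is therefore $\tilde O(n^{6/5}+nQ^{1-\epsilon})$. Use this method for $M\ge n^{3/4-\epsilon/8}$, where $nQ^{1-\epsilon}=O(n^{5/4-\epsilon/8})$. For shorter lengths, Theorem 5.2 takes time $\tilde O(n^{5/4-\epsilon/24})$. ∎

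## 8 Related Work

Elfeky, Aref and Elmagarmid [7] detect periods in $O(n\log n)$ time under different definitions of periodicity. Ergun, Muthukrishnan and Sahinalp [8] show that several notions of distance from periodicity agree up to constant factors, and give sublinear testers. Neither work computes the costs of [12] exactly. The fast folding algorithm of Staelin [16] shares work among fractional periods between two consecutive integers, with rounded phases. Theorem 5.1 shares work among different integer periods and is exact.

The closest exact result is the Hamming distance oracle of Boneh, Fried, Golan and Kraus [3]. Its construction applies equally to inner products, and gives preprocessing time $\tilde O(n^2/L)$ with query time $O(L)$. The $O(n\log n)$ queries for relaxed periods then take time $\tilde O(n^{3/2})$. For average trends, folding directly up to length $n^{2/3}$ and using the oracle above that length takes time $\tilde O(n^{5/3})$.

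Several of our ingredients are known. Lemma 4.2 is from [3], Lemma 4.1 is a standard remainder tree, and the decomposition in Lemma 4.3 is that of online multiplication [9]. Hirsch, Kessler and Mendlovic [11] use rounded logarithms and convolution to count primes, and correct the rounding by sieving. We instead carry overlapping pieces of the series through the convolution and align them modulo $z^p-1$. Isolating independent matrix products with a progression-free set follows Ruzsa and Szemerédi [15] and Coppersmith and Winograd [6]. The new step in Lemma 6.1 is to find such products among the windows of one series.

## 9 Concluding Remarks

Under the sum of squares distance, both representative trends can be found exactly in far less than quadratic time. For lengths up to $\sqrt n$, exact relaxed periods need no sketches to run in nearly linear time. Doing the same for average trends would require a faster algorithm for triangle detection in batches, or for matrix multiplication if all costs are computed by circuits.

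Our bounds are not tight. For lengths up to $\sqrt n$, the circuit exponent of all average trend costs lies between $1+(\omega-2)/6$ and $1+\omega/6$, by Theorem 6.1 and Case 1 of Theorem 5.3. We prove no superlinear lower bound for relaxed periods, and whether they can be found in nearly linear time for all lengths remains open. The results are asymptotic, and we have not evaluated the algorithms experimentally or optimized their memory use.
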